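\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{clm}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\epQ}{\widetilde\phi_{Q^*,\eps}}
\newcommand{\epM}{\widetilde\phi_{\mathrm{model},\eps}}
\newcommand{\epB}{\widetilde\phi_{\mathrm{bolt},\eps}}
\newcommand{\epMu}{\widetilde\phi_{\mathrm{mult},\eps}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{\bf Sharp Bounds for Approximate State Abstraction\\ via Calibrated Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State abstraction shrinks a planning problem by grouping similar states and averaging their rewards and transitions. When grouped states have optimal $Q$-values within $\eps$, an optimal policy of the smaller problem is known to lose at most $2\eps/(1-\gamma)^2$ in the original one, whatever weights are used in the averages. In this work, we determine what the best weights achieve. We show that every grouping admits weights under which the abstract value function approximates the true one as well as any function constant on the groups, with no dependence on the horizon. Suitable weights reduce the loss of every optimal abstract policy, from every state, to $(1+\gamma)\eps/(1-\gamma)$, and the constant $1+\gamma$ is optimal. We also improve the guarantees for model, Boltzmann and multinomial abstractions, with lower bounds that match exactly in the first case and up to absolute constants in the other two. For Boltzmann abstractions, part of the improvement holds for all weights.
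\end{abstract}

\section{Introduction}

An agent that cannot afford to reason about every situation separately must treat some situations as interchangeable. Since few situations agree perfectly, useful abstractions are approximate, and the agent pays for them in the quality of its behavior. This work asks how large that payment has to be when planning in a Markov Decision Process (MDP).

Abel, Hershkowitz and Littman~\cite{abel} gave upper bounds for four notions of similarity between states. In their framework, a \emph{ground} MDP is reduced to an \emph{abstract} MDP in two steps. First the states are grouped. Then the rewards and transitions within each group are averaged according to some weights. Their main theorem bounds the value lost by following the optimal abstract policy in the ground MDP. The bounds ignore the weights, and they grow with the square or the cube of the horizon $1/(1-\gamma)$.

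Our thesis is that much of this loss is caused by the weights and can be removed without changing the groups. Poor weights bias every Bellman backup in the same direction, so the error in the abstract values grows with the horizon. The policy can then pay for that error at every step. We show that the weights can always be \emph{calibrated} so that the bias does not accumulate. The result is an ordinary abstract MDP of the same size, which may be handed to any planner.

We support this thesis by improving all four bounds of~\cite{abel} and proving that the new bounds are tight. For $Q^*$ and multinomial similarity we remove one factor of the horizon. For Boltzmann similarity we remove two, one of them for arbitrary weights. For model similarity we halve the best later bound. For $Q^*$ similarity, we also show that no improvement is possible unless the weights are chosen. Calibration takes one value estimate per abstract state as input, so our results describe what an abstract MDP can achieve; they are not a learning algorithm.

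Section~\ref{sec:background} reviews MDPs, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:theory} states our results and proves the upper bounds. Section~\ref{sec:domains} constructs three small domains, which Section~\ref{sec:tight} uses to prove the lower bounds.

\section{MDPs and Sequential Decision Making}
\label{sec:background}

An MDP $\langle \mcS,\mcA,\mcT,\mcR,\gamma\rangle$ consists of finite sets of states and actions, transition probabilities $\mcT(s,a,s')$, rewards $\mcR(s,a)\in[0,1]$, and a discount factor $\gamma\in[0,1)$. Throughout,
\[
H=\frac{1}{1-\gamma},\qquad n=|\mcA|.
\]
A policy is a map $\pi:\mcS\to\mcA$, and $V^\pi(s)\in[0,H]$ is its expected discounted reward from $s$. The optimal value functions are the unique solution of
\[
Q^*(s,a)=\mcR(s,a)+\gamma\sum_{s'}\mcT(s,a,s')V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).
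\]
A policy is optimal if it selects a maximizer of $Q^*(s,\cdot)$ in every state. The \emph{gap} of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)$. For any $\pi$,
\[
(V^*-V^\pi)(s)=\Delta(s,\pi(s))+\gamma\sum_{s'}\mcT(s,\pi(s),s')\,(V^*-V^\pi)(s'),
\]
which gives the standard bound
\begin{equation}
\label{eq:gap}
\max_s\,(V^*-V^\pi)(s)\le H\max_s\Delta(s,\pi(s)).
\end{equation}

\section{Related Work}
\label{sec:related}

\subsection{Approximate State Abstraction}

The four types of abstraction we study were analyzed by Abel et al.~\cite{abel}. Their $Q^*$ bound of $2\eps H^2$ was also obtained by Hutter~\cite{hutter}, and it appears in the notes of Jiang~\cite{jiang}. Their model bound has since been improved. Simulation arguments reduce its order from $H^3$ to $H^2$~\cite{jiang}, and Kandemir and \c{C}elikok~\cite{kandemir} show that the finite-horizon analogue is tight up to a constant. Lobel and Parr~\cite{lobel} prove the sharp simulation lemma: if two MDPs have rewards within $\eps$ and transitions within $\delta$ in total variation, then the values of any policy in them differ by at most $H-(1-\eps)/(1-\gamma+\gamma\delta)$. The resulting bound on policy loss is twice this quantity. We remove the factor of two by choosing the weights. We know of no later improvement in the order of the Boltzmann or multinomial bounds.

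Tsitsiklis and Van Roy~\cite{tvr} study a variant of aggregation in which the maximum over actions is taken before averaging. If $V^*$ varies by at most $\beta$ within groups, they bound the error of the aggregate values by $\beta H$, and they show that this is tight. Li and Bertsekas~\cite{libertsekas} extend the bound to soft aggregation. For hard aggregation, our Lemma~\ref{lma:cal} gives weights with error $\beta/2$.

\subsection{Specific Abstraction Algorithms}

Two works are closest to ours, and the idea that weights can be worth a factor of $H$ is theirs. Van Roy~\cite{vanroy} weights states by the invariant distribution of the resulting policy. His guarantee concerns a one-step lookahead policy in the ground MDP, and it bounds the loss on average under that distribution. Petrik and Subramanian~\cite{raam} let an adversary pick the weights, and save a factor of $H$ by solving the resulting robust MDP, whose solution may be randomized. Our guarantee holds from every ground state and for every optimal policy of a single ordinary abstract MDP. Theorem~\ref{thm:needed} shows that the adversary's weights do not have this property.

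Loss of order $\eps H$ is also attainable without an abstract MDP. Dong, Van Roy and Zhou~\cite{dong} obtain it in the episodic setting with optimistic $Q$-learning. Russo~\cite{russo} obtains it for policy gradient methods, assuming that $Q^\pi$ is nearly constant on groups for every abstract policy $\pi$. Thus the existence of good abstract \emph{policies} is known. Our contribution is an abstract \emph{model} whose optimal policies are all good and whose values are accurate independently of the horizon, together with the optimal constant.

The upper and lower backups in our proofs, and the optimistic model of Section~\ref{sec:model}, follow ideas from the bounded-parameter MDPs of Givan, Leach and Dean~\cite{givan}.

\subsection{Exact Abstraction Framework}

Li, Walsh and Littman~\cite{li} introduced the weighted abstract MDP in the form used here. They showed that exact model and $Q^*$ abstractions preserve optimal behavior under any weights, so for these types our question arises only when $\eps>0$. In linear programming, it is classical that weights derived from an optimal solution make the aggregation of variables lossless~\cite{zipkin}. Calibration is similar in spirit, since it uses information about the solution to set the weights.

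\section{Abstraction Notation}
\label{sec:notation}

Our notation follows~\cite{abel,li}.

\begin{defn}[$M_G$, $\phi$, $G$]
The ground MDP is $M_G=\langle\mcS_G,\mcA,\mcT_G,\mcR_G,\gamma\rangle$, with optimal value functions $Q_G$ and $V_G$ and gaps $\Delta$. An aggregation function is a surjection $\phi:\mcS_G\to\mcS_A$. The \emph{group} of $x\in\mcS_A$ is $G(x)=\phi^{-1}(x)$. We write $\mcT_G(s,a,G(x))$ for the probability of moving into that group.
\end{defn}

\begin{defn}[$\omega$, $M_A$]
A \emph{weighting} is a function $\omega:\mcS_G\to[0,1]$ that sums to one on each group. It induces the abstract MDP $M_A=\langle\mcS_A,\mcA,\mcT_A,\mcR_A,\gamma\rangle$, where
\[
\mcR_A(x,a)=\sum_{g\in G(x)}\omega(g)\mcR_G(g,a),\qquad
\mcT_A(x,a,x')=\sum_{g\in G(x)}\omega(g)\mcT_G(g,a,G(x')).
\]
The optimal value functions of $M_A$ are $Q_A$ and $V_A$.
\end{defn}

\begin{defn}[$L$]
The \emph{loss} of a policy $\pi:\mcS_A\to\mcA$ is
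$L(\pi)=\max_{s\in\mcS_G}\big[V_G(s)-V_G^{\pi\circ\phi}(s)\big]$. It never exceeds $H$.
\end{defn}

\begin{defn}[$V^+$, $V^-$, $\beta$]
Let $V^+(x)$ and $V^-(x)$ be the maximum and minimum of $V_G$ on $G(x)$, and let $\beta=\max_x[V^+(x)-V^-(x)]$. A vector $v\in\mathbb{R}^{\mcS_A}$ has \emph{error in $[-c_-,c_+]$} if $-c_-\le v(\phi(s))-V_G(s)\le c_+$ for all $s$. Equivalently,
\begin{equation}
\label{eq:box}
V^+(x)-c_-\le v(x)\le V^-(x)+c_+\qquad\text{for all }x\in\mcS_A.
\end{equation}
\end{defn}

\begin{defn}[$q_v$]
For $v\in\mathbb{R}^{\mcS_A}$, let
$q_v(s,a)=\mcR_G(s,a)+\gamma\sum_{s'}\mcT_G(s,a,s')\,v(\phi(s'))$.
\end{defn}

In this notation $Q_A(x,a)=\sum_{g\in G(x)}\omega(g)q_{V_A}(g,a)$, and $V_A$ is the unique solution of
\begin{equation}
\label{eq:bellman}
v(x)=\max_a\sum_{g\in G(x)}\omega(g)\,q_v(g,a)\qquad\text{for all }x\in\mcS_A.
\end{equation}
If $v$ has error in $[-c_-,c_+]$, then subtracting the Bellman equation of $M_G$ from the definition of $q_v$ gives
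\begin{equation}
\label{eq:backup}
-\gamma c_-\le q_v(s,a)-Q_G(s,a)\le\gamma c_+\qquad\text{for all }s,a.
\end{equation}

\section{Approximate State Abstraction}
\label{sec:theory}

We consider aggregation by similar optimal $Q$-values ($\epQ$), similar models ($\epM$), and similar Boltzmann ($\epB$) or multinomial ($\epMu$) distributions over optimal $Q$-values. Each type is defined in its own subsection below. As in~\cite{abel}, the last two assume that the normalizing terms of grouped states differ by at most $k\eps$, for a constant $k\ge0$.

\subsection{Main Result}

\begin{thm}
\label{thm:main}
For every MDP and every aggregation function of type $\widetilde\phi_{f,\eps}$, there is a weighting, supported on at most two states of each group, under which every optimal policy $\pi$ of $M_A$ satisfies
\[
\forall_{s\in\mcS_G}\quad V_G(s)-V_G^{\pi\circ\phi}(s)\le B_f,
\]
where, with $\delta=\min\{1,\lfloor|\mcS_A|/2\rfloor\eps\}$,
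\begin{align*}
B_{Q^*}&=(1+\gamma)\,\eps H, &
B_{\mathrm{model}}&=\frac{\eps+\gamma\delta H}{1-\gamma+\gamma\delta},\\
B_{\mathrm{bolt}}&=\Big((4+\gamma)n+\frac{\gamma k}{n}\Big)\eps H, &
B_{\mathrm{mult}}&=(1+\gamma)(nH+k)\,\eps H.
\end{align*}
For type $\epB$, moreover, $L(\pi)\le 2(n+k/n)\eps H^2+4n\eps H$ under every weighting.
\end{thm}

Table~\ref{tab:compare} lists the earlier bounds. Our Boltzmann bound for arbitrary weightings is no larger than the earlier one whenever $\gamma\ge1/2$, and it lowers the order from $H^3$ to $H^2$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Type & Best earlier bound (any $\omega$) & Theorem~\ref{thm:main} (chosen $\omega$) & Tightness\\
\midrule
$Q^*$ & $2\eps H^2$ \cite{abel,hutter} & $(1+\gamma)\eps H$ & exact as $n\to\infty$\\
model & $2B_{\mathrm{model}}$, via \cite{lobel} & $B_{\mathrm{model}}$ & exact for odd $|\mcS_A|$\\
bolt & $2(nH+\eps k+k)\eps H^2$ \cite{abel} & $((4+\gamma)n+\gamma k/n)\eps H$ & up to a constant\\
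mult & $2(nH+k)\eps H^2$ \cite{abel} & $(1+\gamma)(nH+k)\eps H$ & up to a constant\\
\bottomrule
\end{tabular}
\caption{Bounds on the loss of the optimal policies of $M_A$.}
\label{tab:compare}
\end{table}

The next theorem limits what any weighting can achieve.

\begin{thm}
\label{thm:lower}
Let $n\ge4$, $\eps>0$ and $k\ge0$. For each type there are an MDP with $n$ actions and an aggregation function of that type such that, under every weighting, every optimal policy of $M_A$ has loss at least
\begin{enumerate}
\item[(a)] $\big(1-\frac1{n-2}\big)B_{Q^*}$, if $(1+\gamma)\eps\le1$;
\item[(b)] $B_{\mathrm{model}}$, if $\eps\le1$, for any prescribed odd value of $|\mcS_A|$;
\item[(c)] $B_{\mathrm{bolt}}/30$, if $(n+k/n)\eps\le3(1-\gamma)$;
\item[(d)] $B_{\mathrm{mult}}/8$, if $\gamma\ge1/2$ and $(nH+k)\eps\le1/2$.
\end{enumerate}
\end{thm}

Lastly, the weighting must be chosen, and the obvious choices fail. Call a weighting \emph{optimistic} if it maximizes $V_A$ at every abstract state, and \emph{pessimistic} if it minimizes $V_A$ at every abstract state.

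\begin{thm}
\label{thm:needed}
Let $0<2\eps H\le1$.
\begin{enumerate}
\item[(a)] For some MDP, $\epQ$ abstraction and weighting, an optimal policy of $M_A$ has loss $2\eps H^2$.
\item[(b)] For each $n\ge4$, there are an MDP with $n$ actions and a $\epQ$ abstraction such that, under uniform, optimistic or pessimistic weights, every optimal policy of $M_A$ has loss at least $\big(1-\frac1{n-2}\big)\eps H^2$.
\end{enumerate}
\end{thm}

We first construct calibrated weights, and then prove Theorem~\ref{thm:main} one type at a time in Lemmas~\ref{lma:Q}--\ref{lma:mult}.

\subsection{Calibrated Weights}

The following lemma says that an abstract MDP can match the accuracy of any given guess at the values. It makes no assumption about $\phi$.

\begin{lma}
\label{lma:cal}
Let $c_-,c_+\ge0$, and let $t\in\mathbb{R}^{\mcS_A}$ have error in $[-c_-,c_+]$. There is a weighting, supported on at most two states of each group, for which $V_A$ also has error in $[-c_-,c_+]$.
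\end{lma}

\noindent\textbf{Proof of Lemma~\ref{lma:cal}:}
Define the smallest and largest backups in a group,
\[
\lo_x(v)=\min_{s\in G(x)}\max_aq_v(s,a),\qquad \hi_x(v)=\max_{s\in G(x)}\max_aq_v(s,a),
\]
and let $(Fv)(x)$ be the point of $[\lo_x(v),\hi_x(v)]$ nearest to the target $t(x)$:
\begin{equation}
\label{eq:F}
(Fv)(x)=\min\big\{\hi_x(v),\ \max\{t(x),\lo_x(v)\}\big\}.
\end{equation}
We show that $F$ has an accurate fixed point (Claim~\ref{clm:fixed}), and then that this fixed point is the value function of an abstract MDP (Claim~\ref{clm:realize}).

\begin{clm}
\label{clm:fixed}
$F$ has a unique fixed point $\bar v$, and $\bar v$ has error in $[-c_-,c_+]$.
\end{clm}

Each $q_v(s,a)$ is $\gamma$-Lipschitz in $v$ for the maximum norm. Maxima and minima of such functions and of constants are again $\gamma$-Lipschitz. Hence $F$ is a contraction, and it has a unique fixed point $\bar v$.

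Let $K$ be the closed set of vectors satisfying~\eqref{eq:box}. It contains $t$. For $v\in K$, inequality~\eqref{eq:backup} gives
\[
V_G(s)-\gamma c_-\le\max_aq_v(s,a)\le V_G(s)+\gamma c_+ .
\]
We apply the left inequality at a state attaining $V^+(x)$ and the right one at a state attaining $V^-(x)$. Since $c_-,c_+\ge0$,
\[
\hi_x(v)\ge V^+(x)-c_-,\qquad \lo_x(v)\le V^-(x)+c_+ .
\]
As $t\in K$, it follows that
\[
V^+(x)-c_-\le\min\{\hi_x(v),t(x)\}\le(Fv)(x)\le\max\{t(x),\lo_x(v)\}\le V^-(x)+c_+ .
\]
So $F$ maps $K$ into itself, and $\bar v=\lim_iF^it$ lies in $K$.

\begin{clm}
\label{clm:realize}
Some weighting supported on at most two states of each group has $V_A=\bar v$.
\end{clm}

Fix $x$, and let $s_0,s_1\in G(x)$ attain $\lo_x(\bar v)$ and $\hi_x(\bar v)$, respectively. The function
\[
\lambda\mapsto\max_a\big[(1-\lambda)\,q_{\bar v}(s_0,a)+\lambda\,q_{\bar v}(s_1,a)\big]
\]
is continuous. It equals $\lo_x(\bar v)$ at $0$ and $\hi_x(\bar v)$ at $1$, and $\bar v(x)=(F\bar v)(x)$ lies between these numbers. So it equals $\bar v(x)$ at some $\lambda\in[0,1]$. Place weight $1-\lambda$ on $s_0$ and $\lambda$ on $s_1$, adding the two if $s_0=s_1$. Once this is done for every $x$, the vector $\bar v$ solves~\eqref{eq:bellman}, whose only solution is $V_A$. \qed

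\begin{defn}[calibrated $\omega$]
A weighting is \emph{calibrated} if $V_A$ has error in $[0,\beta]$. By Lemma~\ref{lma:cal} with $t=V^+$, there is always a calibrated weighting supported on at most two states of each group.
\end{defn}

\begin{rmk}
The target $t=(V^++V^-)/2$ gives $\|V_A\circ\phi-V_G\|_\infty=\beta/2$, which is the least error of any function constant on groups. The same proof applies when the maximum over actions precedes the average, as in~\cite{tvr}; the function of $\lambda$ in Claim~\ref{clm:realize} is then linear.
\end{rmk}

\begin{rmk}
The proof is constructive and uses $V_G$ only through $t$. The iterates $v_i=F^it$ lie in $K$, so $\|v_{i+1}-v_i\|_\infty\le\gamma^i(c_-+c_+)$. Choose weights as in Claim~\ref{clm:realize} so that the right side of~\eqref{eq:bellman}, evaluated at $v_i$, equals $v_{i+1}$. Then $\|V_A-v_i\|_\infty\le\gamma^iH(c_-+c_+)$. Each iteration makes one pass over the ground model and stores only vectors indexed by $\mcS_A$.
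\end{rmk}

Accurate abstract values restrict which actions can be optimal in $M_A$.

\begin{lma}
\label{lma:witness}
Suppose that $V_A$ has error in $[-c_-,c_+]$ and that $a$ is optimal at $x$ in $M_A$. Then some $g\in G(x)$ satisfies
\[
Q_G(g,a)\ge V^+(x)-(c_-+\gamma c_+).
\]
\end{lma}

\noindent\textbf{Proof of Lemma~\ref{lma:witness}:}
Since $V_A(x)=Q_A(x,a)$ is an average of the numbers $q_{V_A}(g,a)$, some $g\in G(x)$ has $q_{V_A}(g,a)\ge V_A(x)$. By~\eqref{eq:backup} and~\eqref{eq:box}, $Q_G(g,a)\ge V_A(x)-\gamma c_+\ge V^+(x)-c_--\gamma c_+$. \qed

\subsection{Optimal $Q$ Function: $\epQ$}

\begin{defn}[$\epQ$]
An aggregation function has type $\epQ$ if $|Q_G(s,a)-Q_G(g,a)|\le\eps$ for all actions $a$ whenever $\phi(s)=\phi(g)$.
\end{defn}

\begin{lma}
\label{lma:Q}
Let $\phi$ have type $\epQ$. If $V_A$ has error in $[-c_-,c_+]$, then every optimal policy $\pi$ of $M_A$ satisfies
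\begin{equation}
\label{eq:master}
L(\pi)\le(\eps+c_-+\gamma c_+)H.
\end{equation}
In particular, a calibrated weighting gives $L(\pi)\le(\eps+\gamma\beta)H\le(1+\gamma)\eps H$.
\end{lma}

\noindent\textbf{Proof of Lemma~\ref{lma:Q}:}
Fix $s$, let $x=\phi(s)$ and $a=\pi(x)$, and take $g$ from Lemma~\ref{lma:witness}. Then
\[
Q_G(s,a)\ge Q_G(g,a)-\eps\ge V_G(s)-(\eps+c_-+\gamma c_+),
\]
and~\eqref{eq:gap} yields~\eqref{eq:master}. Maximizing over actions in the definition of $\epQ$ shows that $\beta\le\eps$. \qed

\medskip
The target need not be exact. If $V^+\le t\le V^++\xi$, then $t$ has error in $[0,\eps+\xi]$, and Lemmas~\ref{lma:cal} and~\ref{lma:Q} give loss at most $((1+\gamma)\eps+\gamma\xi)H$.

\begin{rmk}[a certificate]
\label{rmk:cert}
A good weighting can be recognized with no knowledge of $V_G$. For an optimal policy $\pi$ of $M_A$, let
\[
\alpha_1=\max_{s,a}\big[q_{V_A}(s,a)-V_A(\phi(s))\big],\qquad
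\alpha_2=\max_s\big[V_A(\phi(s))-q_{V_A}(s,\pi(\phi(s)))\big].
\]
Iterating the ground Bellman operators gives $V_G\le V_A\circ\phi+\alpha_1H$ and $V_G^{\pi\circ\phi}\ge V_A\circ\phi-\alpha_2H$. So $L(\pi)\le(\alpha_1+\alpha_2)H$. For a calibrated weighting, $V_A\circ\phi\ge V_G$ and $0\le q_{V_A}-Q_G\le\gamma\eps$. Hence $\alpha_1\le\gamma\eps$. Also $q_{V_A}(\cdot,a)$ varies by at most $(1+\gamma)\eps$ on a group, so $\alpha_2\le(1+\gamma)\eps$. One pass over the ground model thus certifies loss at most $(1+2\gamma)\eps H$.
\end{rmk}

\begin{rmk}[action-dependent weights]
\label{rmk:action}
If each action may have its own weighting, as in~\cite{hutter}, the factor $1+\gamma$ can be removed. Let $Q^+(x,a)$ and $Q^-(x,a)$ be the maximum and minimum of $Q_G(\cdot,a)$ on $G(x)$. Given $Q\in\mathbb{R}^{\mcS_A\times\mcA}$, put $v=\max_aQ(\cdot,a)$, and let $(F'Q)(x,a)$ be the point nearest to $Q^+(x,a)$ in the interval spanned by $\{q_v(s,a):s\in G(x)\}$. If $Q^+\le Q\le Q^-+\eps$, then $v$ has error in $[0,\eps]$. By~\eqref{eq:backup}, the interval then has upper end at least $Q^+(x,a)$ and lower end at most $Q^-(x,a)+\eps$. So the contraction $F'$ preserves these inequalities, and its fixed point satisfies them. Each entry of the fixed point is an average of two values $q_v(s,a)$, so the fixed point is $Q_A$ for some weights. Therefore
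\[
0\le Q_A(\phi(s),a)-Q_G(s,a)\le\eps\qquad\text{for all }s,a.
\]
Every optimal abstract action then has gap at most $\eps$, and $L(\pi)\le\eps H$. Section~\ref{sec:tight} shows that no abstract policy does better in the worst case.
\end{rmk}

\subsection{Model Similarity: $\epM$}
\label{sec:model}

\begin{defn}[$\epM$]
An aggregation function has type $\epM$ if, whenever $\phi(s)=\phi(g)$, for all $a\in\mcA$ and $x\in\mcS_A$,
\[
|\mcR_G(s,a)-\mcR_G(g,a)|\le\eps\quad\text{and}\quad|\mcT_G(s,a,G(x))-\mcT_G(g,a,G(x))|\le\eps.
\]
\end{defn}

For this type no target is needed, and one state per group suffices.

\begin{lma}
\label{lma:model}
Let $\phi$ have type $\epM$. There is a weighting supported on one state of each group under which every optimal policy $\pi$ of $M_A$ has $L(\pi)\le B_{\mathrm{model}}$.
\end{lma}

\noindent\textbf{Proof of Lemma~\ref{lma:model}:}
Let $v\in[0,H]^{\mcS_A}$ be the fixed point of the contraction $v\mapsto(\hi_x(v))_x$. Put all the weight of $G(x)$ on a state $s_x$ attaining $\hi_x(v)$. Then $v$ solves~\eqref{eq:bellman}, so $V_A=v$ and $v(x)=q_v(s_x,\pi(x))$. Since $v(\phi(s))\ge\max_aq_v(s,a)$ for every $s$, monotonicity of the Bellman operator gives $v\circ\phi\ge V_G$. Writing $W=V_G^{\pi\circ\phi}$, we therefore have
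\[
0\le L(\pi)\le D:=\max_s\big[v(\phi(s))-W(s)\big]\le H.
\]
Let $s$ attain $D$, and put $x=\phi(s)$ and $a=\pi(x)$. Let $P$ and $P'$ be the distributions of the next abstract state from $(s_x,a)$ and $(s,a)$. One of the sets $\{P>P'\}$ and $\{P<P'\}$ has at most $\lfloor|\mcS_A|/2\rfloor$ elements, so $P$ and $P'$ are within $\delta$ in total variation.

Define $h=\max\{v-D,0\}$. Then $v\le h+D$, $W\ge h\circ\phi$, and $0\le h\le H-D$. Consequently
\[
D=q_v(s_x,a)-W(s)\le\eps+\gamma D+\gamma\sum_{x'}\big(P(x')-P'(x')\big)h(x')\le\eps+\gamma D+\gamma\delta(H-D).
\]
Rearranging gives $D\le B_{\mathrm{model}}$. \qed

\subsection{Boltzmann over Optimal $Q$: $\epB$}

\begin{defn}[$\epB$]
Let $Z(s)=\sum_ae^{Q_G(s,a)}$ and $p(s,a)=e^{Q_G(s,a)}/Z(s)$. An aggregation function has type $\epB$ if, whenever $\phi(s)=\phi(g)$,
\begin{equation}
\label{eq:dist}
\forall_a\ |p(s,a)-p(g,a)|\le\eps\quad\text{and}\quad|Z(s)-Z(g)|\le k\eps.
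\end{equation}
\end{defn}

This condition says little about the $Q$-values of actions whose probability is below $\eps$. Instead of reducing to $\epQ$, we therefore compare only actions that are nearly optimal somewhere in the group.

\begin{lma}
\label{lma:bolt}
Let $\phi$ have type $\epB$, and let $\pi$ be optimal in $M_A$. Under a calibrated weighting, $L(\pi)\le B_{\mathrm{bolt}}$. Under any weighting, $L(\pi)\le2(n+k/n)\eps H^2+4n\eps H$.
\end{lma}

\noindent\textbf{Proof of Lemma~\ref{lma:bolt}:}
Write $\theta=n\eps$, $\kappa=k\eps/n$ and $p^*(s)=\max_ap(s,a)$. We bound the spread of values in a group (Claim~\ref{clm:spread}), show that a small gap transfers across a group (Claim~\ref{clm:transfer}), and bound the error of $V_A$ under arbitrary weights (Claim~\ref{clm:any}).

\begin{clm}
\label{clm:spread}
$\beta\le\theta+\kappa$.
\end{clm}

We have $Z\ge n$, because $Q_G\ge0$, and $p^*\ge1/n$. So for $s$ and $g$ in one group,~\eqref{eq:dist} gives
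\begin{equation}
\label{eq:ratios}
\eps\le\theta p^*(g),\qquad p^*(s)\le(1+\theta)p^*(g),\qquad Z(s)\le(1+\kappa)Z(g).
\end{equation}
The claim follows from $V_G=\ln Z+\ln p^*$.

\begin{clm}
\label{clm:transfer}
If $V_A$ has error in $[-c_-,c_+]$ and $\rho\ge c_-+\gamma c_+$, then $L(\pi)\le(\rho+4\theta)H$.
\end{clm}

Let $\sigma=\rho+4\theta$. Since $L(\pi)\le H$, we may assume $\sigma\le1$. Fix $s$ and let $a=\pi(\phi(s))$. Lemma~\ref{lma:witness} gives a state $g$ in the group of $s$ with $\Delta(g,a)\le\rho$. We have $e^{-\Delta(\cdot,a)}=p(\cdot,a)/p^*(\cdot)$, so~\eqref{eq:ratios} gives
\[
(1+\theta)e^{-\Delta(s,a)}\ge\frac{p(s,a)}{p^*(g)}\ge\frac{p(g,a)-\eps}{p^*(g)}\ge e^{-\rho}-\theta.
\]
As $e^{4\theta}\ge1+4\theta$ and $e^\sigma\le3$,
\[
e^{-\rho}-\theta=e^{-\sigma}\big(e^{4\theta}-\theta e^{\sigma}\big)\ge e^{-\sigma}(1+\theta).
\]
Thus $\Delta(s,a)\le\sigma$, and~\eqref{eq:gap} proves the claim.

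\begin{clm}
\label{clm:any}
If $2\theta H\le1$, then under any weighting $V_A$ has error in some interval $[-c_-,c_+]$ with $c_-+\gamma c_+\le2(\theta+\kappa)H$.
\end{clm}

Let $c_+=\max_s[V_A(\phi(s))-V_G(s)]$ and $c_-=\max_s[V_G(s)-V_A(\phi(s))]$. By~\eqref{eq:bellman} and~\eqref{eq:backup}, $V_A(x)\le V^+(x)+\gamma c_+$. So $c_+\le\beta+\gamma c_+$, and Claim~\ref{clm:spread} gives $c_+\le(\theta+\kappa)H$.

Next, let $a$ be optimal at $s$ in $M_G$. Every $g$ in the group of $s$ has $p(g,a)\ge p^*(s)-\eps\ge(1-\theta)p^*(s)$. Therefore
\[
Q_G(g,a)=\ln Z(g)+\ln p(g,a)\ge V_G(s)-\kappa-\frac{\theta}{1-\theta}\ge V_G(s)-\kappa-(2-\gamma)\theta,
\]
where the last step uses $\theta\le(1-\gamma)/2$. By~\eqref{eq:bellman} and~\eqref{eq:backup}, $V_A(\phi(s))\ge V_G(s)-\kappa-(2-\gamma)\theta-\gamma c_-$. So $c_-\le(\kappa+(2-\gamma)\theta)H$, and adding $\gamma c_+$ proves the claim.

\medskip
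For a calibrated weighting, Claim~\ref{clm:transfer} with $\rho=\gamma(\theta+\kappa)$ gives $B_{\mathrm{bolt}}$. For an arbitrary weighting, the stated bound exceeds $H$ if $2\theta H>1$. Otherwise it follows from Claims~\ref{clm:transfer} and~\ref{clm:any} with $\rho=2(\theta+\kappa)H$. \qed

\subsection{Multinomial over Optimal $Q$: $\epMu$}

\begin{defn}[$\epMu$]
Let $Z(s)=\sum_aQ_G(s,a)$ and $p(s,a)=Q_G(s,a)/Z(s)$, with $p(s,\cdot)$ uniform if $Z(s)=0$. An aggregation function has type $\epMu$ if~\eqref{eq:dist} holds for these $p$ and $Z$ whenever $\phi(s)=\phi(g)$.
\end{defn}

\begin{lma}
\label{lma:mult}
Let $\phi$ have type $\epMu$. Under a calibrated weighting, every optimal policy $\pi$ of $M_A$ has $L(\pi)\le B_{\mathrm{mult}}$.
\end{lma}

\noindent\textbf{Proof of Lemma~\ref{lma:mult}:}
We reduce to $Q^*$ similarity, as in~\cite{abel}. For $s$ and $g$ in one group,
\[
|Q_G(s,a)-Q_G(g,a)|\le|p(s,a)-p(g,a)|\,Z(g)+p(s,a)\,|Z(s)-Z(g)|\le(nH+k)\eps.
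\]
Now apply Lemma~\ref{lma:Q} with $(nH+k)\eps$ in place of $\eps$. \qed

\medskip
This completes the proof of Theorem~\ref{thm:main}.

\section{Example Domains}
\label{sec:domains}

Our lower bounds use three domains: Trap, Twins and Fork. The first two are easiest to describe by costs. Fix a ceiling $r\in(0,1]$, which is $1$ unless stated otherwise. A cost $c\in[0,r]$ stands for the reward $r-c$. The \emph{cost-to-go} of a state or action is $rH$ minus its optimal value. We write $J_G=rH-V_G$ and $J_A=rH-V_A$; both are non-negative.

\subsection{Trap}

Trap is a single group that can be attached to another MDP. All of its actions but one are very bad in some state of the group, and no weighting can emphasize all of those states at once.

Let $n\ge4$, $m=n-1$ and $\mcA=\{b,a_1,\dots,a_m\}$. Take a base MDP, with an aggregation function, that has states $y$ and $z$ with $J_G(y)=0$ and $J_G(z)=j$. Given $\tau>0$, set
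\[
\Gamma=\tau+\gamma j,\qquad c_b=\frac{\Gamma}{m-1},\qquad\mu=\min\{c_b,\gamma j\},
\]
and suppose that $\Gamma\le r$. Add a new group $G(x)=\{s_1,\dots,s_m\}$. In state $s_i$ the actions behave as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Action & Cost & Next state & Cost-to-go in $M_G$\\
\midrule
$b$ & $c_b$ & $y$ & $c_b$\\
$a_l$, $l\ne i$ & $0$ & $z$ & $\gamma j$\\
$a_i$ & $\Gamma-\gamma\mu$ & $s_i$ & $\Gamma$\\
\bottomrule
\end{tabular}
\end{center}
Since $\mu\le\Gamma$, the choice $J_G(s_i)=\mu$ solves the Bellman equation, which justifies the last column. The vectors $Q_G(s_i,\cdot)$ are permutations of one another, and they differ by at most $\tau$ in each coordinate.

\begin{lma}
\label{lma:trap}
Under any weighting with $J_A(\phi(z))\le J_A(\phi(y))$, every optimal policy $\pi$ of $M_A$ has
\[
L(\pi)\ge\Big(1-\frac1{n-2}\Big)\Gamma H.
\]
\end{lma}

\noindent\textbf{Proof of Lemma~\ref{lma:trap}:}
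Suppose that $b$ is optimal at $x$. Then $J:=J_A(x)=c_b+\gamma J_A(\phi(y))$ is positive, and $\gamma J_A(\phi(z))\le J-c_b$. Choose $i$ with $w:=\omega(s_i)\le1/m$. The cost-to-go of $a_i$ at $x$ in $M_A$ is at most
\[
(1-w)(J-c_b)+w(\Gamma+\gamma J)=J-\big[(1-w)c_b-w\Gamma\big]-w(1-\gamma)J.
\]
The bracket is non-negative, since $(1-w)c_b\ge\Gamma/m\ge w\Gamma$. If $w=0$ the bracket is positive, and if $w>0$ then $w(1-\gamma)J$ is positive. So $a_i$ is strictly better than $b$, a contradiction.

Hence $\pi(x)=a_l$ for some $l$. Started at $s_l$, this policy stays there forever and loses
\[
(\Gamma-\gamma\mu)H-\mu=(\Gamma-\mu)H\ge(\Gamma-c_b)H.
\]
The lemma follows because $c_b=\Gamma/(n-2)$. \qed

\subsection{Twins}

Twins is adapted from the example of Tsitsiklis and Van Roy~\cite{tvr}. It has two groups, $\{y,y'\}$ and $\{z,z'\}$. Every action leads from the first group to $y$ and from the second group to $z$. Actions cost $\eps$ in $y'$ and $z$, and they are free in $y$ and $z'$. Thus
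\[
J_G(y)=0,\quad J_G(y')=\eps,\quad J_G(z)=\eps H,\quad J_G(z')=\eps H-\eps,
\]
so the aggregation has type $\epQ$. In the abstract MDP,
\begin{equation}
\label{eq:twins}
J_A(\phi(y))=\omega(y')\,\eps H,\qquad J_A(\phi(z))=\omega(z)\,\eps H.
\end{equation}

\subsection{Fork}

Fork is related to the tight example of Lobel and Parr~\cite{lobel}. Fix an integer $\ell\ge0$ and let $\delta=\min\{1,\ell\eps\}$. There are $\ell$ absorbing states with reward $1$ and $\ell$ absorbing states with reward $0$, each in a group of its own. One further group, $\{s_1,s_2\}$, brings $|\mcS_A|$ to $2\ell+1$.

A \emph{good} action earns $\eps$ and, with probability $\delta$, moves to a uniformly chosen absorbing state of reward $1$. A \emph{bad} action earns $0$ and, with probability $\delta$, moves to a uniformly chosen absorbing state of reward $0$. With the remaining probability the state is unchanged. The first action is good in $s_1$ and bad in $s_2$. All other actions are bad in $s_1$ and good in $s_2$. The aggregation has type $\epM$.

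\section{Tightness Results}
\label{sec:tight}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
Parts (a), (c) and (d) attach Trap to a base with one group $\{y,z\}$. Every action leads to $y$, at cost $0$ from $y$ and at cost $j$ from $z$. Since $\phi(y)=\phi(z)$, Lemma~\ref{lma:trap} applies to every weighting. Since $n\ge4$, its bound is at least $\Gamma H/2$.

\medskip
\noindent\emph{(a)} Take $\tau=j=\eps$. The aggregation has type $\epQ$, and $\Gamma=(1+\gamma)\eps\le1$. Lemma~\ref{lma:trap} gives the result.

\medskip
\noindent\emph{(b)} In Fork, repeating a good action has value $W$ with $W=\eps+\gamma(\delta H+(1-\delta)W)$, so $W=B_{\mathrm{model}}$. Repeating a bad action has value $0$. Every abstract policy repeats a bad action from one of $s_1$ and $s_2$, and so loses at least $B_{\mathrm{model}}$.

When $\ell=0$, good and bad actions have $Q$-values $\eps H$ and $\eps H-\eps$. The aggregation then also has type $\epQ$, and every abstract policy loses $\eps H$. So the bound in Remark~\ref{rmk:action} is exact.

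\medskip
\noindent\emph{(c)} Take $r=1-\gamma$, $\tau=n\eps/3$ and $j=k\eps/(3n)$. The hypothesis gives $\Gamma,j\le r$. All $Q$-values lie in $[0,1]$, where the exponential function is $3$-Lipschitz. The Boltzmann distributions of $y$ and $z$ are uniform, and their normalizing terms differ by at most $3nj=k\eps$. The states $s_i$ share a normalizing term, which is at least $n$, so their probabilities differ by at most $3\tau/n=\eps$. The aggregation therefore has type $\epB$, and
\[
L(\pi)\ge\frac{(n+\gamma k/n)\eps H}{6}\ge\frac{B_{\mathrm{bolt}}}{30}.
\]

\noindent\emph{(d)} Take $\tau=n\eps H/2$ and $j=k\eps$, so that $\Gamma,j\le1/2$. Modify the base so that, in $y$ and $z$, every action other than $b$ has reward $0$ and leads to a new absorbing state of reward $0$, which forms its own group. We still have $J_G(y)=0$ and $J_G(z)=j$. The multinomial distributions of $y$ and $z$ are both concentrated on $b$, and their normalizing terms are $H$ and $H-k\eps$. The states $s_i$ share a normalizing term, which is at least $n(H-\Gamma)\ge nH/2$, so their probabilities differ by at most $2\tau/(nH)=\eps$. The aggregation therefore has type $\epMu$. Since $\gamma\ge1/2$,
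\[
L(\pi)\ge\frac{(nH/2+\gamma k)\eps H}{2}\ge\frac{(nH+k)\eps H}{4}\ge\frac{B_{\mathrm{mult}}}{8}.
\]
This proves all four parts. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:needed}:}

\medskip
\noindent\emph{(a)} Take Twins with two actions, $a$ and $b$, and add a group $\{u,u'\}$. Action $b$ leads to $y$, at cost $0$ from $u$ and at cost $\eps$ from $u'$. Action $a$ leads from $u$ to itself at cost $2\eps H$, and from $u'$ to $z$ at cost $\eps H$. In $M_G$, the costs-to-go of $(a,b)$ are $(2\eps H,0)$ at $u$ and $(2\eps H-\eps,\eps)$ at $u'$. So the aggregation has type $\epQ$.

Put all weight on $y'$, $z'$ and $u'$. By~\eqref{eq:twins}, $J_A(\phi(y))=\eps H$ and $J_A(\phi(z))=0$. Both actions then have cost-to-go $\eps H$ at $\phi(u)$, so $a$ is optimal in $M_A$. From $u$ it loses $2\eps H^2$, and from the other states it loses less.

\medskip
\noindent\emph{(b)} Attach Trap to Twins with $\tau=\eps$ and $j=\eps H$. Then $\Gamma=\eps H$, and the aggregation has type $\epQ$. By~\eqref{eq:twins}, uniform, optimistic and pessimistic weightings all have $\omega(y')=\omega(z)$, with common values $1/2$, $0$ and $1$, respectively. Hence $J_A(\phi(y))=J_A(\phi(z))$, and Lemma~\ref{lma:trap} applies. \qed

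\medskip
Part (b) explains why calibration needs information from outside a group. Each group of Twins has one free state and one costly state, and neither group can be left. A rule that weights a group using only its own rewards and its transitions between groups cannot tell the two apart. Yet their true values differ by about $\eps H$.

\section{Conclusion}

The weights of an abstract MDP can be chosen so that its value error does not grow with the horizon. We used this fact, and an optimistic weighting for model similarity, to improve the guarantees for all four types of approximate abstraction in~\cite{abel}. For $Q^*$ similarity, the worst-case loss over all MDPs is $2\eps/(1-\gamma)^2$ under the worst weights, $(1+\gamma)\eps/(1-\gamma)$ under the best weights, and $\eps/(1-\gamma)$ under the best action-dependent weights, whenever these quantities are at most $1/(1-\gamma)$.

Several questions remain. First, we do not know whether weights that pass the test of Remark~\ref{rmk:cert} can be found more cheaply than by solving the ground MDP when no target is given, or whether they can be learned from experience. Second, the constant $1+\gamma$ is approached as the number of actions grows, and the optimal constant for a fixed number of actions is open. Lastly, our Boltzmann and multinomial bounds are matched only up to absolute constants.

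\end{document}
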